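# Partial Identification for Tree-Shaped Structural Causal Models in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a linear structural causal model (SCM), a missing bidirected edge asserts that two error terms are uncorrelated. When the directed edges form a tree, Gupta and Bläser (AAAI 2024) decide in randomized polynomial time whether a causal effect has one, two, or infinitely many possible values. Their algorithm and its successors assume that the assertions hold exactly and that the covariances are exact and generic. We remove these assumptions. Let every missing edge carry an error correlation of absolute value at most $\delta$. We give a deterministic polynomial-time algorithm that covers all possible values of an effect in a given range by at most two intervals. All but an arbitrarily small fixed fraction of the reported values are possible when $\delta$ is replaced by $O(n^2)\delta$, where $n$ is the number of nodes. No condition number enters the bound. The exponent is optimal: for every $\xi>0$, achieving the factor $n^{2-\xi}$ is NP-hard. As a consequence, we obtain finite-sample confidence sets in polynomial time, which remain valid under weak identification and without identification.

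## 1 Introduction

A linear structural causal model describes each of the random variables $V_0,\dots,V_n$ as a linear function of its direct causes plus an error term (Pearl 2009). Directed edges carry the causal effects, and a bidirected edge allows two errors to be correlated. What can be learned about the effects comes from the bidirected edges that are *missing*. Each of them gives a polynomial equation between the effects and the covariance matrix $\Sigma=(\sigma_{i,j})$.

Take the instrumental variable (IV) model $0\to1\to2$ with $1\leftrightarrow2$. The missing edge $0\leftrightarrow2$ shows that the effect $\lambda$ of $V_1$ on $V_2$ equals $\sigma_{0,2}/\sigma_{0,1}$. In an application, however, $\Sigma$ is estimated and the instrument may be slightly confounded. Then we only know that the correlation of $V_0$ and $V_2-\lambda V_1$ is small:

$$(\sigma_{0,2}-\lambda\sigma_{0,1})^2\le\delta^2\,\sigma_{0,0}\operatorname{Var}(V_2-\lambda V_1).$$

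The solutions can form a short interval, two rays, or the whole line, although the effect is generically identifiable. For a sample covariance matrix and a suitable $\delta$, they form the confidence set of Anderson and Rubin (1949). In a larger model, every missing edge gives such an inequality, and the inequalities share their unknowns. Determining the values of an effect that satisfy this nonconvex system is the *partial identification problem*.

Most algorithmic work concerns $\delta=0$. For general graphs, there are efficient sufficient criteria, such as the half-trek criterion (Foygel, Draisma, and Drton 2012), and a complete algorithm in polynomial space (Dörfler et al. 2024). Van der Zander et al. (2022) began the study of *tree-shaped* SCMs, whose directed edges form a tree and whose bidirected edges are arbitrary. Gupta and Bläser (2024) solved generic identification for this class in randomized polynomial time. Briefs and Bläser (2025) improved the running time, and van der Zander (2027) found a graphical criterion that can be checked deterministically in time $O(n^2)$. These results count the solutions of exact equations. They do not bound the set of approximate solutions.

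For inexact input, Sankararaman, Louis, and Goyal (2020) bound the condition number of bow-free models under restrictions on the parameters. Mareis, Sturma, and Drton (2026) develop inference for half-trek estimators. Conley, Hansen, and Rossi (2012) treat slightly invalid instruments. Cinelli et al. (2019) express an effect as a function of the violated assumptions when these determine it. Stock and Wright (2000) obtain confidence sets under weak identification by inverting a test, which in general requires a search over all parameters. We know of no earlier polynomial-time algorithm that is sound and approximately complete for partial identification in all tree-shaped SCMs.

### 1.1 Our Results

Let $\mathcal I_k(\delta)$ be the set of values of the effect on node $k$ that are possible when the error correlations of the missing edges are bounded by $\delta$. Each missing edge may have its own bound. We write $\operatorname{len}$ for Lebesgue measure.

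Our main result (Theorem 13) is a deterministic algorithm that receives the graph, $\Sigma$, $\delta$, $k$, and an interval $J$ of interest. It outputs a union $U\subseteq J$ of **at most two intervals** such that

$$\mathcal I_k(\delta)\cap J\subseteq U,\tag{1}$$

$$\operatorname{len}\big(U\setminus\mathcal I_k(Cn^2\varepsilon^{-2}\delta)\big)\le\varepsilon\operatorname{len}(U)\qquad\text{for all }0<\varepsilon<1.\tag{2}$$

Here $C$ is an absolute constant. Property (1) is soundness and property (2) is approximate completeness. The running time is polynomial in the bit length of the input, hence in $\log(1/\delta)$. The matrix $\Sigma$ need not be generic or well conditioned, and it need not satisfy the model exactly. Thus the trichotomy "one, two, or infinitely many values" has a quantitative form that holds for every input.

Second, the exponent in (2) is the right one. For every $\xi>0$, it is NP-hard to distinguish between $3/4\in\mathcal I_k(\delta)$ and $\mathcal I_k(n^{2-\xi}\delta)\subseteq[-1/n,1/n]$, even in trees of depth two (Theorem 17). In particular, computing sharp bounds is NP-hard.

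Third, from $N$ Gaussian samples we compute simultaneous confidence sets for all effects (Corollary 14). Sampling only adds $O(\sqrt{\log(n/\alpha)/N})$ to $\delta$, where $\alpha$ is the error probability.

We have not optimized $C$ or the degree of the running time, and both are large. The size of $C$ does not affect soundness.

The main obstacle is that errors can grow exponentially when a value is propagated along missing edges. We therefore guess an interval for every effect and measure each effect on the scale of its interval. For any guess, we either construct a large family of approximate solutions or find two corrections to the guess, one of which must be right. These disjunctions are clauses of an exponentially large 2-CNF formula, and we show that polynomially many of them suffice.

Several ingredients come from earlier work. The composition of $2\times2$ matrices and the distinction between rank 1 and rank 2 are those of Gupta and Bläser. The same algebra underlies exact algorithms for quantum 2-SAT (Bravyi 2006; de Beaudrap and Gharibian 2016). Alternating between rounding and generating a constraint is the round-or-cut scheme of Carr et al. (2000). Our corrections resemble the steps of binary search with backtracking (Feige et al. 1994).

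## 2 Preliminaries

Let $M=(V,D,B)$ be a mixed graph on $V=\{0,\dots,n\}$ whose directed edges form a tree with root $0$. Node $i\ge1$ has the parent $p(i)$, and $\lambda_i$ is the effect along $p(i)\to i$. A *missing edge* is a pair of distinct nodes that is not in $B$.

We are given the covariance matrix $\Sigma$ of $V_0,\dots,V_n$. We only require that it is positive semidefinite and that its $2\times2$ block on each pair $\{p(i),i\}$ is nonsingular. A vector $\lambda\in\mathbb R^n$ defines the residuals $R_0=V_0$ and $R_i=V_i-\lambda_iV_{p(i)}$. With these residuals as error terms, the effects $\lambda$ reproduce $\Sigma$ exactly. Let $\rho_{i,j}(\lambda)$ be the correlation of $R_i$ and $R_j$.

**Definition 1.** Let $\delta=(\delta_e)$ assign a tolerance to every missing edge. A vector $\lambda$ is *$\delta$-compatible* if $|\rho_{i,j}(\lambda)|\le\delta_e$ for every missing edge $e=\{i,j\}$. The set $\mathcal I_k(\delta)$ consists of the $k$th coordinates of the $\delta$-compatible vectors.

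All input numbers are rational and written in binary, and the input tolerances are positive. We write $\|\cdot\|$ for the Euclidean norm of a vector and for the Frobenius norm of a matrix or bilinear form. For $u=(x,y)$, let $u^\perp=(-y,x)$.

### 2.1 Results by Gupta and Bläser

For $\delta=0$, a missing edge between non-root nodes gives a bilinear equation with a $2\times2$ coefficient matrix. Gupta and Bläser (2024) show that an equation of rank 1 splits into two linear factors, while an equation of rank 2 relates the two effects by a Möbius transform. The transforms compose along paths. A cycle whose composition is not the identity leaves at most two values.

For $\delta>0$, these distinctions are no longer sharp. A product of rank-2 matrices can be exponentially close to rank 1, and a cycle can be close to the identity. Sections 4 and 5 provide quantitative replacements.

### 2.2 Homogeneous Coordinates

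For $i\ge1$ and $u=(x,y)$, let $Y_i(u)=xV_i-yV_{p(i)}$, and let $s_i(u)$ be its standard deviation. A missing edge $e=\{i,j\}$ with $i,j\ge1$ gets the bilinear form

$$f_e(u,v)=\frac{\operatorname{Cov}(Y_i(u),Y_j(v))}{2\delta_e}.$$

A missing edge $e=\{0,i\}$ is treated as a loop at $i$, with the form

$$f_e(u,v)=\frac{\operatorname{Cov}(V_0,Y_i(u))\operatorname{Cov}(V_0,Y_i(v))}{2\delta_e^2\sigma_{0,0}}.$$

Up to Section 8, "edge" means one of these edges or loops on $\{1,\dots,n\}$. We call its endpoints $i$ and $j$. The *cost* of nonzero vectors $u_1,\dots,u_n\in\mathbb R^2$ is

$$\max_e\frac{|f_e(u_i,u_j)|}{s_i(u_i)s_j(u_j)}.$$

It depends only on the lines spanned by the $u_i$. We identify the value $\lambda_i$ with the line through $(1,\lambda_i)$. A $\delta$-compatible vector has cost at most $1/2$. Conversely, a vector $\lambda$ of cost at most $L$, with $L\ge1$, is $2L\delta$-compatible. We call $\lambda\in\mathbb R^n$ a *solution* if its cost is at most $1$.

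The distance between two lines is the sine of their angle,

$$d(u,v)=\frac{|\det(u,v)|}{\|u\|\,\|v\|}.$$

This is a metric on the projective line.

### 2.3 Boxes, Hints, and Cuts

The *children* of an interval $A=[m-h,m+h]$ with $h>0$ are the five closed intervals of radius $h/2$ with centers $m+th/2$, $t\in\{-2,\dots,2\}$. We put $5A=[m-5h,m+5h]$.

**Definition 2.** A *box* is a tuple $(A_1,\dots,A_n)$ of such intervals with rational endpoints. A *hint* at node $i$ is one of six statements: "$\lambda_i\notin A_i$", or "$\lambda_i\in A'$" for a child $A'$ of $A_i$. A *cut* is a disjunction of two hints that holds for every solution. The two hints may belong to the same node.

In Sections 3 to 6 we fix a box and use *box coordinates*. At node $i$, we change the basis of $\mathbb R^2$ so that the line through $(1,x)$ stands for $\lambda_i=m_i+h_ix$. Thus $A_i$ becomes $[-1,1]$. We also scale the basis by a rational factor so that the quadratic form $s_i^2$ has trace in $[1/2,1]$. Costs do not change. The larger eigenvalue of $s_i^2$ now lies in $[1/4,1]$, so there is a unit vector $a_i$ with

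$$\tfrac12|\det(u,a_i)|\le s_i(u)\le\|u\|.\tag{3}$$

Hence every solution, written with unit vectors, satisfies

$$|f_e(u_i,u_j)|\le1\quad\text{for all }e.\tag{4}$$

We use four absolute constants: $\theta=1/100$, $K=8/\theta^2$, a rational $\gamma\le\theta/2$ provided by Lemma 8, and $c=\gamma/K^3$.

**Lemma 3.** Given a rational vector $z\ne0$, we can find in polynomial time a hint at $i$ that is implied by $d(u_i,z)\le\theta$.

*Proof.* If the ball of radius $\theta$ around $z$ contains no $(1,x_0)$ with $|x_0|\le1$, take "$\lambda_i\notin A_i$". Otherwise, every $(1,x)$ in the ball satisfies

$$|x-x_0|\le2\theta\sqrt{1+x_0^2}\sqrt{1+x^2}\le2\sqrt2\,\theta\,(\sqrt2+|x-x_0|).$$

Thus $|x-x_0|<1/4$, and the child whose center is nearest to $x_0$ contains the ball. To find the hint, we compare the solution set of one quadratic inequality with six rational intervals. ∎

## 3 The Strength of Edges

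We regard $\|f_e\|$ as the *strength* of $e$. Strong edges have to be satisfied almost exactly, while weak edges can be ignored. The threshold between them depends on the sizes of the groups of nodes that the edge connects. This choice is what produces the exponent 2.

**Lemma 4.** In polynomial time, we can partition $\{1,\dots,n\}$ into *clusters* and choose a spanning tree of edges in each cluster such that:

1. the edges of each spanning tree satisfy $\sum_e1/\|f_e\|\le c$;
2. every edge between different clusters $P$ and $P'$ satisfies $\|f_e\|\le n^2/(c|P||P'|)$.

*Proof.* Start with singletons. While some edge violates item 2, merge its two clusters and make it a tree edge. This edge has $1/\|f_e\|<c|P||P'|/n^2$. The product $|P||P'|$ counts the pairs of nodes that this merge brings together. Every pair is counted at most once, which gives item 1. ∎

## 4 Composition Along Paths

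A *tree path* is a path in one of the spanning trees of Lemma 4. For a tree edge $e$ traversed from $i$ to $j$, define the matrix $T_e$ by $f_e(u,v)=\det(T_eu,v)$, where $u$ belongs to $i$ and $v$ to $j$. Then $\|T_e\|=\|f_e\|$. For a tree path $\pi$ with edges $e_1,\dots,e_t$, let $T_\pi=T_{e_t}\cdots T_{e_1}$. The empty path has the matrix $I$.

We call $T$ *regular* if it is invertible and $\|T\|^2\le K|\det T|$. In this case its smaller singular value is at least $\|T\|/K$. It follows that $T$ and $T^{-1}$ increase the distance $d$ by at most a factor $K$. A path is regular if its matrix is. Regular paths take the role of rank-2 edges.

**Lemma 5.** Let $\pi$ be a tree path from $i$ to $j$ whose single edges and proper subpaths are all regular. Then every solution satisfies $d(T_\pi u_i,u_j)\le K^2c$.

*Proof.* Let $i=i_0,\dots,i_t=j$ be the nodes of $\pi$. By (4),

$$d(T_{e_s}u_{i_{s-1}},u_{i_s})\le\frac1{\|T_{e_s}u_{i_{s-1}}\|}\le\frac K{\|f_{e_s}\|}.$$

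Applying the matrix of the subpath from $i_s$ to $j$ increases this distance by at most a factor $K$. Now use the triangle inequality and Lemma 4. ∎

An irregular path behaves like a rank-1 edge: its inequality almost factors.

**Lemma 6.** If some tree path is not regular, then we can find a cut in polynomial time.

*Proof.* There are at most $n^2$ tree paths. Let $\pi$ be a shortest irregular one, say from $i$ to $j$. Then $T_\pi\ne0$, since $\pi$ is either a single tree edge or consists of regular edges. Put $g(u,v)=\det(T_\pi u,v)/\|T_\pi\|$. Every solution satisfies

$$|g(u_i,u_j)|\le K^2c\le1/K.$$

For a single edge, this follows from (4) and $1/\|f_e\|\le c$. Otherwise, it follows from Lemma 5.

The matrix of $g$ has norm $1$, and $|\det g|\le1/K$. Choose standard basis vectors $u',v'$ with $|g(u',v')|\ge1/2$. The identity

$$g(u,v)g(u',v')-g(u,v')g(u',v)=\det g\cdot\det(u,u')\det(v,v')$$

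gives $|g(u_i,v')|\,|g(u',u_j)|\le2/K$. The linear forms $g(\cdot,v')$ and $g(u',\cdot)$ have norm at least $1/2$. Let the rational vectors $z$ and $z'$ span their kernels. Then

$$d(u_i,z)\,d(u_j,z')\le8/K=\theta^2.$$

So every solution has $d(u_i,z)\le\theta$ or $d(u_j,z')\le\theta$. Lemma 3 turns this into a cut. ∎

Now suppose that all tree paths are regular. Choose a node $r$ in each cluster. For a node $i$ of this cluster, let $G_i$ be the matrix of the tree path from $r$ to $i$, scaled by a rational factor so that $1/2\le\|G_i\|\le1$. Its singular values lie in $[1/(2K),1]$. For every edge inside the cluster, put

$$g_e(w,w')=f_e(G_iw,G_jw').$$

Given a solution, let $w_i$ be a unit vector along $G_i^{-1}u_i$. Then $w_r=\pm u_r$. By (4), Lemma 5, and $K^3c=\gamma$, all edges and nodes of the cluster satisfy

$$|g_e(w_i,w_j)|\le1,\qquad d(w_i,w_r)\le\gamma.\tag{5}$$

## 5 Correcting the Cycles

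Choosing all $w_i$ equal satisfies the tree edges exactly. But it puts the whole error of a cycle on a single edge, and this would cost a further factor that depends on $n$. We now distribute the errors so that only a constant factor is lost. The tool is the fact that three points determine a Möbius transform.

In this section, the constants $b,b_1,b_2$ and those hidden in $O(\cdot)$ depend on $\theta$ but not on $\gamma$, provided that $\gamma$ is small enough. We take $b,b_1,b_2$ to be integers.

**Lemma 7.** Let $z^1,z^2,z^3$ be rational unit vectors with pairwise distances greater than $\theta/2$.

1. Given rational $y^1,y^2,y^3$ with $d(y^a,z^a)\le3\gamma$, we can compute a rational matrix $F$ with $\|F-I\|\le b\gamma$ such that each $Fz^a$ is a multiple of $y^a$.
2. Every quadratic form $q$ on $\mathbb R^2$ satisfies $|q(z)|\le12\theta^{-2}\max_a|q(z^a)|$ for all unit vectors $z$.

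*Proof.* Scale $y^a$ so that $\langle y^a,z^a\rangle=1$. Then $y^a=z^a+O(\gamma)$. Write $z^3=\alpha z^1+\beta z^2$ and $y^3=\alpha'y^1+\beta'y^2$. By Cramer's rule, $|\alpha|$ and $|\beta|$ lie in $[\theta/2,2/\theta]$, and both $\alpha'/\alpha$ and $\beta'/\beta$ are $1+O(\gamma)$. Define $Fz^1=(\alpha'/\alpha)y^1$ and $Fz^2=(\beta'/\beta)y^2$. Then $Fz^3=y^3$ and $F=I+O(\gamma)$.

Item 2 follows from Lagrange's formula

$$q(z)=\sum_aq(z^a)\prod_{a'\ne a}\frac{\det(z,z^{a'})}{\det(z^a,z^{a'})}.\qquad∎$$

**Lemma 8.** There are absolute constants $\gamma$ and $C_1$ and a polynomial-time algorithm that, given the forms $g_e$ of a cluster, finds one of the following:

1. rational vectors $z,z'$ such that all unit vectors $(w_i)$ satisfying (5) have $d(w_r,z)\le\theta$ or $d(w_r,z')\le\theta$;
2. rational matrices $F_i$ with $\|F_i-I\|\le1/2$ such that $|g_e(F_iz,F_jz)|\le C_1$ for all edges $e$ inside the cluster and all unit vectors $z$.

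*Proof.* Fix a finite set $Z$ of rational unit vectors such that every line is within distance $\gamma$ of one of them. We maintain matrices $F_i$ and a number $H$ with

$$\|F_i-I\|\le(b+1)\gamma,\qquad|g_e(F_iz,F_jz)|\le H\quad\text{for all $e$ and all unit }z.\tag{6}$$

Initially $F_i=I$ and $H=\lceil\max_e\|g_e\|\rceil$. Each round either reaches outcome 1 or roughly halves $H$.

*Linearization.* Split each form into its antisymmetric and symmetric parts:

$$g_e(F_iv,F_jv')=\alpha_e\det(v,v')+S_e(v,v').$$

By (6), the symmetric form $S_e$ has operator norm at most $H$. Fix $z\in Z$ and put $v_i=z+x_iz^\perp$ with real unknowns $x_i$. By (6), there is a constant $b_1$ such that every line within distance $2\gamma$ of $z$ is spanned by $F_iv_i$ for some $|x_i|\le b_1\gamma$. In this range, $F_iv_i=z+O(\gamma)$. For small $\gamma$, we thus have $1/2\le\|F_iv_i\|\le2$ and $\langle z,F_iv_i\rangle>0$. Moreover, since $\det(v_i,v_j)=x_j-x_i$,

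$$\big|g_e(F_iv_i,F_jv_j)-\alpha_e(x_j-x_i)-S_e(z,z)\big|\le3b_1\gamma H.\tag{7}$$

The coefficient $\alpha_e$ may be huge, but it does not enter this error. Let $\mathrm{LP}_z$ be the following system of linear inequalities, over all nodes and edges of the cluster:

$$|x_i|\le b_1\gamma,\qquad|\det(z,F_iv_i)|\le3\gamma\langle z,F_iv_i\rangle,\qquad|\alpha_e(x_j-x_i)+S_e(z,z)|\le4+3b_1\gamma H.$$

It has two properties.

(a) If $(w_i)$ satisfies (5) and $d(w_r,z)\le\gamma$, then $\mathrm{LP}_z$ is feasible. Indeed, $d(w_i,z)\le2\gamma$, so we can choose $|x_i|\le b_1\gamma$ with $F_iv_i$ parallel to $w_i$. The second inequality holds because a small angle with sine at most $2\gamma$ has tangent at most $3\gamma$. The third follows from (7) and $|g_e(F_iv_i,F_jv_j)|\le4$.

(b) A feasible point gives vectors $y_i=F_iv_i$ with $\|y_i\|\ge1/2$, $d(y_i,z)\le3\gamma$, and $|g_e(y_i,y_j)|\le4+6b_1\gamma H$.

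*One round.* Solve $\mathrm{LP}_z$ for all $z\in Z$. Among the $z$ with a feasible system, choose a maximal set with pairwise distances greater than $\theta/2$. Suppose it has at most two elements. By (a), every possible $w_r$ is within $\theta/2+\gamma\le\theta$ of one of them. This is outcome 1.

Otherwise take three elements $z^1,z^2,z^3$, with vectors $y_i^a$ as in (b). For each $i$, Lemma 7 gives $F_i'$ with $\|F'_i-I\|\le b\gamma$ and $F_i'z^a$ parallel to $y_i^a$. The quadratic form $z\mapsto g_e(F_i'z,F_j'z)$ is $O(1+\gamma H)$ in absolute value at $z^1,z^2,z^3$. By Lemma 7, it is bounded by $b_2(1+\gamma H)$ on all unit vectors.

We round the entries of $F_i'$ so that $F_i'$ changes by at most $\gamma$ and this bound by at most $1$. A polynomial number of bits suffices, and it is the same in all rounds. We now fix $\gamma$ small enough for all estimates above and such that $b_2\gamma\le1/2$ and $(b+1)\gamma\le1/2$. The rounded matrices satisfy (6) with $H/2+b_2+1$ in place of $H$. After polynomially many rounds, $H\le C_1:=2b_2+3$, which is outcome 2. ∎

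## 6 Accepting or Cutting a Box

From now on the node $k$ is fixed. We call an interval $A$ *filled* if

$$\operatorname{len}\big(5A\setminus\mathcal I_k(Cn^2\varepsilon^{-2}\delta)\big)\le\tfrac\varepsilon2\operatorname{len}(A)\qquad\text{for all }0<\varepsilon<1.$$

The absolute constant $C$ is determined by the next proof.

**Lemma 9.** There is a polynomial-time algorithm that, given a box, either returns a cut or *accepts*. If it accepts, then $A_k$ is filled.

*Proof.* Compute the clusters. If some tree path is irregular, return the cut of Lemma 6. Otherwise apply Lemma 8 to every cluster. Outcome 1 gives a cut at the node $r$, by (5) and Lemma 3. If every cluster has outcome 2, accept.

Suppose that the algorithm accepts, and let $Q_i=G_iF_i$. The singular values of $Q_i$ lie in $[1/(4K),3/2]$. Choose a unit vector $z_P$ for every cluster $P$, and set

$$u_i=Q_iz_P\qquad(i\in P).\tag{8}$$

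By (3),

$$s_i(u_i)\ge\tfrac12|\det(Q_iz_P,a_i)|=\Omega\big(d(z_P,Q_i^{-1}a_i)\big).$$

Call $z_P$ *good* if, for all $i\in P$, we have $d(z_P,Q_i^{-1}a_i)\ge\varepsilon/|P|$ and the first coordinate of $u_i$ is nonzero. The projective line has total angle $\pi$. The lines that are not good occupy an angle of at most $2|P|\arcsin(\varepsilon/|P|)\le\pi\varepsilon$. So good choices exist in every cluster.

If all $z_P$ are good, then (8) describes a vector $\lambda\in\mathbb R^n$, and $s_i(u_i)=\Omega(\varepsilon/|P|)$ for $i\in P$. An edge inside $P$ has $|f_e(u_i,u_j)|\le C_1$, so its term in the cost is $O(|P|^2/\varepsilon^2)$. By Lemma 4, the term of an edge between $P$ and $P'$ is

$$O\!\left(\frac{n^2}{|P||P'|}\cdot\frac{|P|}\varepsilon\cdot\frac{|P'|}\varepsilon\right)=O(n^2/\varepsilon^2).$$

Therefore $\lambda$ is $O(n^2\varepsilon^{-2})\delta$-compatible.

Now vary $z_P$ in the cluster of $k$. The map $Q_k$ is a bijection of the projective line and stretches angles by a bounded factor. For $|x|\le5$, the coordinate $x$ is a Lipschitz function of the angle of $(1,x)$. Hence good choices produce all values $\lambda_k\in5A_k$ outside a set of measure $O(\varepsilon)\operatorname{len}(A_k)$. Dividing $\varepsilon$ by a suitable constant completes the proof. ∎

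The matrices $Q_i$ are an explicit certificate. By (8), each effect is a Möbius transform of one free parameter per cluster.

## 7 Finding an Accepted Box

A cut offers two ways to change the box, and we do not know which one is right. Trying both leads to an exponential search. We avoid it by collecting the cuts in a Boolean formula.

### 7.1 Sparse 2-SAT with an Oracle

We identify a Boolean assignment with its set of true variables. All clauses have at most two literals. A clause is *positive* if it contains no negation.

**Lemma 10.** Let $\mathcal T$ be an unknown, possibly empty family of assignments, each of size at most a known number $W$. Let $Y$ be a given finite set of variables. Suppose an oracle, given a finite assignment $X$ disjoint from $Y$, either accepts or returns a clause that is false under $X$ and true under every member of $\mathcal T$.

With $O(W^6)$ queries and polynomial additional time, we can either make the oracle accept or find a positive clause over $Y$, possibly empty, that is true under every member of $\mathcal T$.

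*Proof.* We keep a formula $\Phi$ containing all clauses returned so far. We view a clause $\neg x\vee y$ as an arc from $x$ to $y$. Before each query, we apply two rules. The first is the high-degree rule for vertex cover (Buss and Goldsmith 1993).

* If $x$ occurs in more than $W$ returned positive clauses, add the clause $x$.
* If more than $W$ variables, counting $x$, are reachable from $x$, add the clause $\neg x$.

Members of $\mathcal T$ have size at most $W$, so they satisfy the added clauses.

Next we test whether $\Phi$ has a satisfying assignment disjoint from $Y$. This is an instance of 2-SAT.

Suppose there is none. Take a minimal $Y'\subseteq Y$ that meets every satisfying assignment. If $Y'$ had three distinct elements, then each of them would be the only true variable of $Y'$ in some satisfying assignment. The coordinatewise majority of these three assignments would avoid $Y'$. It would also satisfy $\Phi$, because in each clause some literal is true in two of the three assignments. Hence $|Y'|\le2$. We find $Y'$ by enumeration and return its disjunction.

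Otherwise let $X_0$ be such an assignment. Call a variable a *seed* if it occurs in a positive clause of $\Phi$. Let $X\subseteq X_0$ consist of the variables reachable from the seeds in $X_0$. Then $X$ satisfies the positive clauses, the arcs, and the clauses with only negated variables. We query $X$. If the oracle returns a clause, this clause is new.

To count the queries, assume that $\mathcal T$ is nonempty. By the first rule, every variable occurs in at most $W+1$ returned positive clauses. A fixed member of $\mathcal T$ meets all these clauses, so there are at most $W(W+1)$ of them. Thus there are $O(W^2)$ seeds.

The set reachable from a seed only grows, and the seed is false in all queries once this set has more than $W$ elements. So only $O(W^3)$ variables are ever true in a query. Every negated variable of a returned clause is among them. Hence there are $O(W^6)$ returned clauses with only negated variables. By the second rule, at most $W$ returned arcs leave each variable, so there are $O(W^4)$ arcs.

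If the number of queries exceeds the resulting bound, then $\mathcal T$ is empty and we return the empty clause. ∎

### 7.2 Encoding Boxes

A real number lies in intervals of infinitely many scales. To obtain small assignments, we use the slack between cost $1/2$ and cost $1$.

Let $\ell$ be a positive integer and $\eta=2^{-\ell}$. Let $\mathbf e\in\mathbb R^n$ have the entry $0$ in position $k$ and $1$ elsewhere. Call $\lambda$ *thick* if $|\lambda_i|\le2^\ell$ for all $i\ne k$ and the three vectors $\lambda-\eta\mathbf e$, $\lambda$, $\lambda+\eta\mathbf e$ are solutions. Let $S$ be the set of $k$th coordinates of thick vectors.

**Lemma 11.** We can compute a polynomially bounded $\ell_0$ such that, for all $\ell\ge\ell_0$, the set $S$ contains every number within distance $2\eta$ of a point of $\mathcal I_k(\delta)$.

*Proof.* We use the original coordinates. On unit vectors, $s_i^2$ is at least its determinant divided by its trace. So each ratio $f_e(u,v)/(s_i(u)s_j(v))$ is Lipschitz in the angles of $u$ and $v$, with a computable constant of polynomial bit length.

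Take a $\delta$-compatible vector. For $i\ne k$, truncate $\lambda_i$ to $[-2^\ell,2^\ell]$ and move it by at most $\eta$. Move $\lambda_k$ by at most $2\eta$. Each vector $(1,\lambda_i)$ turns by an angle of at most $2\eta$. For large enough $\ell$, the cost rises by at most $1/2$. ∎

We fix a polynomially bounded $\ell\ge\ell_0$ with $2\eta\le\operatorname{len}(J)$.

**Lemma 12.** There is a polynomial-time algorithm that, given an interval $A$, either certifies that $A$ is filled or returns a disjunction of at most two hints at node $k$, relative to $A$, that holds for all $\lambda_k\in S$.

*Proof.* A *standard interval* has the form $[(a-1)2^s,(a+1)2^s]$ with integers $a$ and $s\le\ell+1$. Children of standard intervals are standard. We use a variable $[i,A']$ for each $i\ne k$ and each standard interval $A'$. The set $Y$ consists of six further variables, one for each hint at $k$.

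A thick vector $\lambda$ defines an assignment as follows. A variable in $Y$ is true if its hint holds for $\lambda_k$. The variable $[i,A']$ is true if $A'$ contains at least two of the numbers $\lambda_i-\eta$, $\lambda_i$, $\lambda_i+\eta$. Such an interval contains $\lambda_i$ and has $s\ge-\ell-1$, and there are at most three of them for each $s$. So the assignment has size at most $W=3n(2\ell+3)+6$. Let $\mathcal T$ be the family of these assignments.

The oracle answers a query $X$ as follows. Let $A^*=[-2^{\ell+1},2^{\ell+1}]$. If some $[i,A^*]$ is not in $X$, it returns this variable as a clause. Otherwise it puts $A_k=A$, chooses for each $i\ne k$ a shortest $A_i$ with $[i,A_i]\in X$, and applies Lemma 9. If the box is accepted, the oracle accepts. A cut is translated into a clause:

* for $i\ne k$, the hint "$\lambda_i\notin A_i$" becomes $\neg[i,A_i]$;
* for $i\ne k$, the hint "$\lambda_i\in A'$" becomes $[i,A']$;
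* a hint at $k$ becomes its variable in $Y$.

All these literals are false under $X$. In the second case, this is because $A'$ is shorter than $A_i$.

If $\lambda$ is thick, the cut holds for $\lambda-\eta\mathbf e$, $\lambda$, and $\lambda+\eta\mathbf e$. So one of its two hints holds for two of these three vectors. The corresponding literal is true in the assignment of $\lambda$.

Now apply Lemma 10. After $t$ queries, every standard interval in use arises from $A^*$ by passing to a child at most $t$ times. Hence all bit lengths are polynomial. ∎

## 8 The Final Algorithm

---

**Algorithm 1: Partial identification**

**Input:** A tree-shaped mixed graph, $\Sigma$, positive tolerances $\delta$, a node $k\ge1$, and a bounded closed interval $J$ of positive length.

**Output:** A union $U\subseteq J$ of at most two intervals of positive length, possibly empty.

1. Compute $\eta$ as in Section 7.2. Let $\mathcal A=\{J\}$, with $J$ unmarked.
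2. While $\mathcal A$ has an unmarked interval of length at least $\eta$, apply Lemma 12 to a longest such interval $A$:
   * If $A$ is certified to be filled, mark it.
   * If the result is "$\lambda_k\in A'$ or $\lambda_k\in A''$" for two children, replace *all of* $\mathcal A$ by $\{A'\cap J,\,A''\cap J\}$.
   * Otherwise the result mentions at most one child $A'$. Replace $A$ by $A'\cap J$, or delete $A$ if no child is mentioned.

   New intervals are unmarked.
3. Return the set $U$ of all points of $J$ within distance $2\eta$ of a marked interval in $\mathcal A$.

---

**Theorem 13.** Algorithm 1 runs in deterministic polynomial time, and its output satisfies (1) and (2).

*Proof.* The family $\mathcal A$ always has at most two members. We claim that it always covers $S\cap J$. In the second case of step 2, this is the guarantee of Lemma 12. In the third case, the only other hint that can occur is "$\lambda_k\notin A$". So $S\cap A$ is contained in $A'$, or is empty if no child is mentioned.

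Children have half the length of their parent. Thus the greatest length of an unmarked interval at least halves within every two iterations. There are $O(\log(\operatorname{len}(J)/\eta))$ iterations, and each takes polynomial time.

For (1), let $x\in\mathcal I_k(\delta)\cap J$. The interval $[x-2\eta,x+2\eta]\cap J$ has length at least $2\eta$, and it lies in $S$ by Lemma 11. At the end, the unmarked intervals have total length less than $2\eta$. So this interval meets a marked one, and $x\in U$.

For (2), let $A$ be marked. Since $\operatorname{len}(A)\ge\eta$, all points within distance $2\eta$ of $A$ lie in $5A$. Moreover, $A$ is filled and $A\subseteq U$. So each of the at most two marked intervals contributes at most $\frac\varepsilon2\operatorname{len}(U)$ to the left side of (2). ∎

In particular, the algorithm tests any interval hypothesis about an effect. If $U$ is empty, then no $\delta$-compatible vector has $\lambda_k\in J$. If $U$ is nonempty, then some $4Cn^2\delta$-compatible vector does.

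### 8.1 Finite Samples

Let $\Sigma$ be positive definite, and let $\hat\Sigma$ be the matrix of empirical second moments of $N$ independent samples from $\mathcal N(0,\Sigma)$. As usual, we assume that the samples are given with sufficient finite precision. For $0<\alpha<1$, put

$$s=\frac{2+\sqrt{2\ln(2n^2/\alpha)}}{\sqrt N},$$

and choose a rational $\tau\in[6s,7s]$. The sets $\mathcal I_k$ still refer to the true matrix $\Sigma$.

**Corollary 14.** Let $\delta\ge0$ and $s\le1/10$. With probability at least $1-\alpha$, the following holds for all $k$, $J$, and $\varepsilon$ simultaneously. The output $U$ of Algorithm 1 on $\hat\Sigma$ with tolerances $\delta+\tau$ contains $\mathcal I_k(\delta)\cap J$, and all but an $\varepsilon$-fraction of $U$ lies in $\mathcal I_k\big((C+1)n^2\varepsilon^{-2}(\delta+\tau)\big)$.

*Proof.* For $q\le N$, all singular values of an $N\times q$ standard Gaussian matrix are within $\sqrt q+t$ of $\sqrt N$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek 2001, Theorem II.13). For each pair $\{i,j\}$, apply this to the at most four variables $V_i,V_{p(i)},V_j,V_{p(j)}$ after whitening. Take a union bound over the at most $n^2$ pairs.

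On the resulting event, each whitened empirical matrix is within $3s$ of the identity in operator norm. Consider two residuals, scaled to variance $1$. Their empirical covariance is within $3s$ of $\rho_{i,j}(\lambda)$, and the product of their empirical standard deviations is within $3s$ of $1$. Hence their empirical correlation is within $6s\le\tau$ of $\rho_{i,j}(\lambda)$, uniformly in $\lambda$. Both claims now follow from Theorem 13. ∎

For a common tolerance $\delta>0$, it thus takes only $O(\delta^{-2}\log(n/\alpha))$ samples to match the guarantee for the exact matrix up to a constant factor. For $\delta=0$, we obtain confidence sets in the usual model, with no assumption on identifiability.

**Remark 15.** For $\delta=0$, one can ask whether some other method could reject the values that we report. Let $\lambda$ be compatible with a common tolerance $\delta'$. Let $\kappa$ be the smallest eigenvalue of the matrix $(\rho_{i,j}(\lambda))$, and assume that $t=(n+1)\delta'/\kappa\le1/2$.

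Setting the error correlations of the missing edges to zero gives an exact model with effects $\lambda$ and some covariance matrix $\Sigma'$. The eigenvalues $1+t_i$ of $\Sigma^{-1}\Sigma'$ satisfy $\sum_it_i^2\le t^2$. So the Kullback–Leibler divergence $\frac12\sum_i(t_i-\ln(1+t_i))$ is at most $t^2/2$. By Pinsker's inequality, no test distinguishes the two distributions from $o(t^{-2})$ samples. Unlike Corollary 14, this conclusion depends on a condition number.

## 9 The Exponent Two Is Optimal

In Lemma 9, each node excludes an arc of length about $1/n$, and approaching two such arcs at once costs a factor $n^2$. We now turn this observation into a lower bound. About $\sqrt L$ nodes can forbid a whole interval, even when all tolerances are multiplied by $L$.

We first consider arbitrary bilinear forms $f_e$ on the edges of a simple graph. An *$L$-assignment* gives every node a unit vector in $\mathbb R^2$ such that $|f_e(u_i,u_j)|\le L$ for all edges.

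Let $L\ge4096$ be a power of $4$. Put $r_0=L^{-2}$ and $\mu=r_0/(5\sqrt L)$. For a rational unit vector $a$, define

$$E_au=\big(\mu\langle a,u\rangle,\ \det(a,u)\big).$$

For unit vectors $u$,

$$\max\{\mu,d(u,a)\}\le\|E_au\|\le\sqrt{\mu^2+d(u,a)^2}.\tag{9}$$

The *gadget* $(i,a;\,j,a';\,t)$, where $i=j$ is allowed, adds two new nodes with vectors $w,w'$. It also adds three edges with the forms

$$\frac{10L}{\mu^2}\det(E_au_i,w),\qquad\frac{10L}{\mu^2}\det(E_{a'}u_j,w'),\qquad\frac t{\mu^2}\,w_1w_1'.$$

Here $w_1$ and $w_1'$ are the first coordinates of $w$ and $w'$.

**Lemma 16.**

1. If $\|E_au_i\|\,\|E_{a'}u_j\|\ge t$, then we can choose $w,w'$ so that all three forms have absolute value at most $1$.
2. If $\mu\le s\le1/2$ and $4Ls^2<t$, then no $L$-assignment has both $d(u_i,a)\le s$ and $d(u_j,a')\le s$.

*Proof.* For item 1, take the unit vectors along $E_au_i$ and $E_{a'}u_j$.

For item 2, suppose both distances are at most $s$. By (9), the first coordinate of $E_au_i/\|E_au_i\|$ has absolute value at least $\sqrt3\,\mu/(2\sqrt2\,s)>0.6\mu/s$. The first form and (9) give $d(E_au_i,w)\le\mu/10$. Hence

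$$|w_1|\ge\frac{0.6\mu}s-\frac{\sqrt2\,\mu}{10}\ge\frac\mu{2s}.$$

The same holds for $w_1'$. So the third form has absolute value at least $t/(4s^2)>L$. ∎

**Theorem 17.** Fix $0<\xi<1$. Given a tree-shaped mixed graph, a positive definite $\Sigma$, a common tolerance $\delta$, and a node $k$, it is NP-hard to distinguish between

$$\tfrac34\in\mathcal I_k(\delta)\qquad\text{and}\qquad\mathcal I_k(n^{2-\xi}\delta)\subseteq[-1/n,1/n].$$

This holds even if the tree has depth two and $\lambda=0$ fits $\Sigma$ exactly.

*Proof.* We reduce from 3-colorability of a graph $\Gamma$ with $\nu$ vertices. We create a *main node* for each vertex and one more main node $k$. The four *colors*

$$c_0=(1,0),\quad c_1=(\tfrac45,\tfrac35),\quad c_2=(0,1),\quad c_3=(-\tfrac35,\tfrac45)$$

have pairwise distances at least $3/5$.

*Forcing colors.* For $r=\frac12,\frac14,\dots,r_0$, consider the lines whose distance from the nearest color lies in $[r,2r]$. Cover them by $O(\sqrt L)$ balls of radius $s=r/(5\sqrt L)$ whose centers are rational unit vectors at distance at least $r/2$ from all colors. For each center $a$ and each main node $i$, add the gadget $(i,a;\,i,a;\,r^2/4)$.

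If $u_i$ is a color, item 1 of Lemma 16 applies by (9). Item 2 applies since $s\ge\mu$ and $4Ls^2=4r^2/25<r^2/4$. So in an $L$-assignment, every main node is within $r_0$ of a color.

*Forbidding pairs.* For colors $a,a'$, the gadget $(i,a;\,j,a';\,\mu/2)$ *forbids* the pair $(a,a')$ at $(i,j)$. By (9), item 1 applies to every other pair of colors. Item 2 applies with $s=r_0$, because $4Lr_0^2<\mu/2$.

For $h=1,2,3$, we forbid $(c_h,c_h)$ at every edge of $\Gamma$, and we forbid $(c_h,c_0)$ at $(k,i)$ for every vertex $i$. The resulting system has three properties.

* Giving all main nodes the color $c_0$ extends to a $1$-assignment. Its lines have rational representatives $u_i^0$, namely $c_0$ and the vectors $E_ac_0$.
* If $\Gamma$ is 3-colorable, there is a $1$-assignment with $u_k=c_1$.
* If $\Gamma$ is not 3-colorable, every $L$-assignment has $d(u_k,c_0)\le r_0$.

*Building the SCM.* Put

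$$f_e'(u,v)=f_e(u,v)-f_e(u_i^0,u_j^0)\frac{\langle u,u_i^0\rangle\langle v,u_j^0\rangle}{\|u_i^0\|^2\|u_j^0\|^2}.$$

Then $f_e'(u_i^0,u_j^0)=0$, and $f'_e$ differs from $f_e$ by at most $1$ on unit vectors. Choose a rational $\beta>0$ with $\beta\sum_e\|f_e'\|\le1/2$.

Give each node $i$ of the system a Gaussian vector $X_i\in\mathbb R^2$ with identity covariance. The cross-covariance of $X_i$ and $X_j$ is $\beta f_e'$ if they are joined by an edge $e$, and zero otherwise. By the choice of $\beta$, the joint covariance matrix is positive definite.

For each node $i$, the SCM has a path $0\to p(i)\to i$ with a new node $p(i)$, and

$$V_i=\langle u_i^0,X_i\rangle,\qquad V_{p(i)}=-\langle(u_i^0)^\perp,X_i\rangle.$$

The variable $V_0$ is an independent standard Gaussian. The missing edges are exactly the edges of the system, and $\delta=3\beta$.

The residual at $i$ is $\langle u_i^0+\lambda_i(u_i^0)^\perp,X_i\rangle$. So $\rho_{i,j}(\lambda)$ is $\beta$ times the value of $f_e'$ at the corresponding unit vectors. In particular, $\lambda=0$ fits $\Sigma$ exactly. At the node $k$, the value $\lambda_k$ corresponds to $(1,\lambda_k)$.

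The SCM has $n=O(\nu^2+\nu\sqrt L\log L)$ nodes. Let $L$ be the least power of $4$ above $\nu^{10/\xi}$. Then the construction takes polynomial time, and $3n^{2-\xi}+1\le L$ for all large $\nu$.

Suppose $\Gamma$ is 3-colorable. Then the forms $f_e'$ have a $2$-assignment with $u_k=c_1$. Each line except that of $(u_i^0)^\perp$ corresponds to a real value $\lambda_i$. Slightly moving the vectors that lie on an exceptional line gives a $\delta$-compatible vector with $\lambda_k=3/4$.

Suppose $\Gamma$ is not 3-colorable. Every $n^{2-\xi}\delta$-compatible vector gives a $(3n^{2-\xi}+1)$-assignment for the forms $f_e$. Therefore $|\lambda_k|\le2r_0\le1/n$. ∎

Taking $J=[1/2,1]$, we see that unless $\mathsf P=\mathsf{NP}$, the factor $n^2$ in Theorem 13 cannot be replaced by $n^{2-\xi}$, even for $\varepsilon=1/2$.

**Remark 18.** The exponent is also optimal for the mere existence of two intervals, regardless of running time. Apply the construction to the single main node $k$, so that $n=O(\sqrt L\log L)$. Then $\mathcal I_k(\delta)$ contains $-4/3$, $0$, and $3/4$, whereas $\mathcal I_k(L\delta/4)\cap[-2,2]$ has measure $O(L^{-2})$. Two intervals that cover these three points have total length at least $3/4$. So (1) and (2) require a factor $\Omega(n^2/\log^2n)$.
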